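\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\dom}{\mathrm{dom}}
\newcommand{\bin}{\mathrm{bin}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{sch}[thm]{Scholium}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{\bf Universal Tuatara Machines, Randomness, and a Midpoint Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calude and Stay showed that universal convergent and tuatara machines exist and that their zeta numbers are c.e.\ and random. We obtain both statements from one inequality. The halting programs of a universal convergent machine are recoded with the classical midpoint code, and the codewords converge to the binary digits of the zeta number. Hence a short description of these digits would shorten all but finitely many programs, which universality forbids. The proof uses no diagonalisation, Kraft--Chaitin Lemma, randomness test or enumeration of tuatara machines.
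\end{abstract}

\section{Introduction}

We give a short proof of the main result of Calude and Stay \cite[Theorems 13, 25, 26 and 30]{cs}: some tuatara machine is universal for all convergent machines, and every universal self-delimiting, tuatara or convergent machine has a c.e.\ random zeta number (Theorem~\ref{main}).

In \cite{cs}, existence and randomness have separate proofs. Existence is obtained by enumerating the machines with bounded zeta number, merging them and estimating the resulting series. Randomness is obtained from Chaitin's diagonal argument \cite{chaitin} together with a characterisation of random reals by natural complexity.

Here one decoding machine does all this work. Cut the segment from $0$ to the zeta number into consecutive intervals, one for each halting program, and name each program by the first digits of the midpoint of its interval. The midpoints tend to the zeta number, so almost all names start with its first $m$ digits. Replacing these digits by their shortest description gives an inequality (Lemma~\ref{code}). For $m=0$ this inequality is the existence theorem. Applied to a shortest program, it is the randomness theorem. From the general theory we need only Kraft's inequality and the existence of a universal self-delimiting machine.

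The code is due to Gilbert and Moore \cite{gm}, and the idea of compressing the late terms of a series by means of its sum comes from work on Solovay functions \cite{bd,hkm,bdnm}. A comparison with earlier proofs follows Theorem~\ref{main}. We then return to natural complexity and end with a question from \cite{cs}. The results of \cite{cs} on partial randomness are not treated.

\section{Zeta numbers and the midpoint code}

A {\em machine} $M$ is a partial computable function from binary strings to binary strings. It is {\em self-delimiting} if its domain $\dom(M)$ is prefix-free. We write $|p|$ for the length of $p$ and $\lambda$ for the empty string, and we put
\[ K_M(x)=\min\{|p| \mid M(p)=x\}, \qquad \min\emptyset=\infty. \]
A program $p\in\dom(M)$ is {\em elegant} if $|p|=K_M(M(p))$.

\begin{defn}
A machine $W$ is {\em universal for} a class of machines if to each $M$ in the class there corresponds a constant $c$ with $K_W(x)\le K_M(x)+c$ for all $x$. If $W$ also belongs to the class, it is a {\em universal} machine of that class.
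\end{defn}

Fix any universal self-delimiting machine $U$ \cite{chaitin} and write $H=K_U$. Note that $H(x)$ is finite for every $x$.

For $\alpha\in(0,1]$ and $m\ge0$, let $\alpha[m]$ be the first $m$ digits of the non-terminating binary expansion of $\alpha$. Thus, for a string $y$ of length $m$,
\begin{equation}\label{digits}
\alpha[m]=y \quad\mbox{iff}\quad 0.y<\alpha\le 0.y+2^{-m}.
\end{equation}

\begin{defn}
A real is {\em c.e.}\ if some increasing computable sequence of rationals converges to it. A real $\alpha\in(0,1]$ is {\em random} if $m-H(\alpha[m])$ is bounded above. A real $\beta>1$ is random if $2^{-k}\beta$ is, where $k$ is the least integer with $\beta\le2^k$.\footnote{One may instead drop the digits before the binary point. Adding or deleting a fixed prefix changes $H$ by a bounded amount, so the two conventions agree.}
\end{defn}

For $n\ge1$, let $\bin(n)$ be the string left when the leading $1$ is deleted from the binary numeral of $n$. Then
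\begin{equation}\label{size}
2^{|\bin(n)|}\le n<2^{|\bin(n)|+1}.
\end{equation}

\begin{defn}[\cite{cs}]
The {\em zeta number} of a machine $M$ is
\[ \zeta_M=\sum_{\bin(n)\in\dom(M)}\frac1n. \]
The machine is {\em convergent} if $\zeta_M<\infty$, and {\em tuatara} if $\zeta_M\le1$.
\end{defn}

If $C$ is self-delimiting, then (\ref{size}) and Kraft's inequality give $\zeta_C\le\Omega_C\le1$, where $\Omega_C=\sum_{p\in\dom(C)}2^{-|p|}$. So self-delimiting machines are tuatara, and tuatara machines are convergent.

\medskip

The next lemma contains the only construction we need.

\begin{lem}\label{code}
Let $M$ be a convergent machine with infinite domain, let $k\ge0$ be the least integer with $\zeta_M\le2^k$, and put $\alpha=2^{-k}\zeta_M$. There is a constant $c$ such that, for each $m\ge0$,
\begin{equation}\label{key}
H(M(p))\le |p|-m+H(\alpha[m])+c
\end{equation}
for all but finitely many $p\in\dom(M)$. For $m=0$ there are no exceptions.
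\end{lem}

\begin{proof}
Enumerate $\dom(M)$ computably and without repetitions as $p_i=\bin(n_i)$, $i\ge1$. Define the midpoints and their codewords by
\[
a_i=2^{-k}\left(\frac1{n_1}+\cdots+\frac1{n_{i-1}}+\frac1{2n_i}\right),
\qquad q_i=a_i[\,|p_i|+k+2\,].
\]
For $j\ne i$ we have $|a_j-a_i|>2^{-k}/(2n_i)>2^{-|q_i|}$ by (\ref{size}). So, by (\ref{digits}), $q_i$ is not a prefix of $q_j$. Define
\[ C(wz)=M(p_i) \quad\mbox{whenever}\quad U(w)z=q_i. \]
Suppose that $U(w)z=q_i$, $U(w')z'=q_j$, and $wz$ is a prefix of $w'z'$, possibly equal to it. Then $w=w'$ because $U$ is self-delimiting. Hence $q_i$ is a prefix of $q_j$, so $i=j$ and $z=z'$. Thus $C$ is well defined and has a prefix-free domain. It is computed by searching for $w$, $z$ and $i$, so it is a self-delimiting machine.

Now fix $m$. The $a_i$ increase to $\alpha$, and $|q_i|\to\infty$ because the $p_i$ are distinct. By (\ref{digits}), for all large $i$ (and for all $i$ if $m=0$) we can write $q_i=\alpha[m]z$. If $w$ is a shortest $U$-program for $\alpha[m]$, then
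\[ C(wz)=M(p_i), \qquad |wz|=H(\alpha[m])+|p_i|+k+2-m. \]
The universality of $U$, applied to $C$, gives (\ref{key}). The constant is independent of $m$ because $C$ is.
\end{proof}

\begin{thm}\label{main}
{\rm a)} The machine $U$ is universal for the class of convergent machines. In particular, it is a universal tuatara machine and a universal convergent machine.

{\rm b)} If a convergent machine $M$ is universal for the class of self-delimiting machines, then $\zeta_M$ is c.e.\ and random. In particular, this holds for every universal self-delimiting, tuatara or convergent machine.
\end{thm}

\begin{proof}
a) Let $M$ be convergent. If $\dom(M)$ is infinite, (\ref{key}) with $m=0$ gives $H(M(p))\le|p|+H(\lambda)+c$ for all $p\in\dom(M)$. If $\dom(M)$ is finite, such a bound is trivial.

b) Choose $d$ with $K_M\le H+d$. Every string is an output of $M$, so $M$ has infinitely many elegant programs. Given $m$, one of them, say $p$, satisfies (\ref{key}). Then
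\[ |p|=K_M(M(p))\le H(M(p))+d\le |p|-m+H(\alpha[m])+c+d. \]
Cancelling $|p|$ leaves $H(\alpha[m])\ge m-c-d$, so $\zeta_M$ is random. The partial sums of $\sum_i 1/n_i$ show that it is c.e.
\end{proof}

\noindent{\bf Comment}. The strings $q_i$ form the Gilbert--Moore code \cite{gm}, also called the Shannon--Fano--Elias code. Coding by adjacent intervals is a standard way to prove the coding theorem (see \cite{lv}), and part a) is also a routine consequence of the Kraft--Chaitin Lemma. Our contribution is the observation that these codewords converge to the digits of the sum, so that b) needs no construction of its own. We know of three earlier routes to statements like b).

\begin{itemize}
\item Chaitin's argument \cite{chaitin}, followed in \cite{cs}, uses $m$ digits of the sum to find all halting programs of length up to about $m$, and then produces a string different from all their outputs. It is short, but it gives only b), and a second, unrelated construction is needed for a). The proof above dispenses with both the recovery of halting information and the diagonal step.

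\item The argument by Solovay domination, in Levin's short form \cite{levin} (see \cite[Sections 2 and 3]{bs}), first constructs some c.e.\ random real. It then shows that the sum dominates this real and transfers Martin-L\"of tests from one to the other. The Levin--Schnorr theorem is needed to return to $H$.

\item Closest to our proof is the work on Solovay functions by Bienvenu and Downey \cite{bd} and H\"olzl, Kr\"aling and Merkle \cite{hkm}. It is the source of the principle that a compressible sum makes almost all indices of a series compressible. The proof in \cite[Theorem 2.2]{bdnm} locates a small tail of the series from each prefix of the sum, rescales that tail, applies a conditional Kraft--Chaitin Lemma, and then removes the condition. With the midpoint code these four steps reduce to deleting a common prefix. Bienvenu and Shen \cite[Theorem 13]{bs} cut the segment into the terms of the series as we do, but then work with open covers and a mixture of semimeasures.
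\end{itemize}

\section{Natural complexity}

The {\em natural complexity} of $x$ with respect to $W$ is $\nabla_W(x)=\min\{n\ge1\mid W(\bin(n))=x\}$. The characterisation of randomness by $\nabla_W$ is an ingredient of the proof in \cite{cs} (Fact 28 there). It now comes out as a consequence.

\begin{cor}
Let $W$ be a universal tuatara machine. A real $\alpha\in(0,1]$ is random iff $\inf_m 2^{-m}\nabla_W(\alpha[m])>0$. In particular, $\inf_m 2^{-m}\nabla_W(\zeta_W[m])>0$.
\end{cor}

\begin{proof}
The universality of $W$ and Theorem~\ref{main}~a) show that $|K_W-H|$ is bounded. By (\ref{size}), $2^{K_W(x)}\le\nabla_W(x)<2^{K_W(x)+1}$. This proves the equivalence, and the last assertion follows from Theorem~\ref{main}~b).
\end{proof}

Our proof also shows that much less than universality is needed. The following statement can alternatively be derived from \cite[Theorem 15]{bs}.

\begin{sch}
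Let $M$ be convergent. If there is a constant $d$ such that $\nabla_M(x)\le2^{H(x)+d}$ for infinitely many strings $x$, then $\zeta_M$ is c.e.\ and random.
\end{sch}

\begin{proof}
By (\ref{size}), $K_M(x)\le H(x)+d$ for each of these strings. In the proof of Theorem~\ref{main}~b), choose $p$ among their elegant programs.
\end{proof}

\section{Open problems}

From any universal self-delimiting machine $U$, Calude and Stay \cite[Scholium 23]{cs} effectively construct a tuatara machine $W$ which is universal for the self-delimiting machines and has $\zeta_W=\Omega_U$. They ask whether $W$ can be made universal tuatara, or universal self-delimiting. Since $K_W\le H+O(1)$, Theorem~\ref{main}~a) shows that their $W$ is already a universal tuatara machine.

The second requirement cannot always be met. A universal self-delimiting machine $C$ does not halt on $\lambda$. If $p=\bin(n)$ starts with $1$, then $1/n\le\frac23\,2^{-|p|}$. Applying Kraft's inequality separately to the programs starting with $0$ and with $1$ gives
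\[ \zeta_C\le\frac12+\frac23\cdot\frac12=\frac56. \]
On the other hand, the equations $V(0)=V(10)=V(110)=\lambda$ and $V(111w)=U(w)$ define a universal self-delimiting machine with $\Omega_V>7/8$.

This leaves a question that we have not settled: exactly which c.e.\ random reals are zeta numbers of universal self-delimiting machines?

\end{document}
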